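# A Short Proof of Strong Convergence for a Halpern–Mann Iteration with Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Wattanataweekul's strong convergence theorem for a perturbed Halpern–Mann iteration in a real Hilbert space. The theorem concerns a sequence of quasi-nonexpansive mappings with the NST-condition and a monotone generalized equilibrium problem with an inverse-strongly monotone operator. It assumes a common solution, convergent perturbations and the usual control conditions, and we add no hypothesis. The proof rests on one inequality: each step either contracts the squared distance to the limit point, or has a small residual and ends in a ball about the current anchor. No preliminary bound on the iterates and no lemma on recursive inequalities is needed. The same argument handles viscosity terms given by contractions.

**Keywords:** fixed point; generalized equilibrium problem; Halpern iteration; perturbation; quasi-nonexpansive mapping.

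**2010 Mathematics Subject Classification:** 47H05; 47H09; 47H10; 47J25.

## 1 Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given $\varphi:C\times C\to\mathbb R$ and $A:H\to H$, the generalized equilibrium problem [1] asks for a point of
$$EP(\varphi,A)=\{x\in C:\varphi(x,y)+\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Write $F(T)$ for the fixed point set of a mapping $T:C\to H$. One calls $T$ *quasi-nonexpansive* when $F(T)\neq\varnothing$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in F(T)$.

Many methods for finding a point of $F(T)\cap EP(\varphi,A)$ combine the averaging of Mann [2] with the anchoring of Halpern [3]. Takahashi and Takahashi [1] gave such a method for a nonexpansive mapping. Chuang, Lin and Takahashi [4] treated a quasi-nonexpansive mapping, with $A\equiv0$ and perturbed anchors $w_n$. In 2016, Wattanataweekul [5] studied the following scheme for a sequence $\{T_n\}$ of quasi-nonexpansive mappings:
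$$\begin{cases}
u_n\in C,\quad \varphi(u_n,y)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\
y_n=P_C(\lambda_nx_n+(1-\lambda_n)u_n),\\
x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n.
\end{cases}\tag{1.1}$$
Under the hypotheses recalled in Theorem 3.1 below, the iterates converge strongly to the common solution $p$ nearest to $\lim w_n$ [5, Theorem 3.1].

The standard proof of such a result first bounds the iterates and then distinguishes two cases for $s_n=\|x_n-p\|^2$. One case uses Xu's lemma [6] on the recursion $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$. The other uses Maingé's lemma [7] on the indices with $s_{n+1}>s_n$. Each case needs its own limiting argument; see Aoyama, Kimura and Kohsaka [8] and, more recently, [9, 10].

The case analysis can be moved into a lemma on real sequences, as in Saejung and Yotkaew [11], He and Yang [12] and Barros et al. [13]. The proof in [5] quotes the lemma of [11]. Another known variant, whose origin we cannot identify, absorbs the residual divided by $\alpha_n$ into $\delta_n$. It avoids Maingé's lemma, but still uses the preliminary bound, Xu's lemma and a proof that $\limsup\delta_n$ is finite.

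In this note we prove the full theorem of [5] directly, by considering the set
$$J=\{n:s_{n+1}>(1-\alpha_n)s_n\}.$$
Outside $J$ the error contracts by definition. For $n\in J$, the variance identity for a convex combination shows that $x_{n+1}$ is closer to $w_n$ than $p$ is, and that all squared residuals are $O(\alpha_n)$. One passage to a weak limit then finishes the proof.

Looking back to the last exceptional index is Maingé's idea [7]. Deducing strong convergence from a ball condition and the location of weak cluster points is familiar from Haugazeau-type projection methods [14, 15]. Our contribution is the choice of $J$ together with inequality (3.3), which makes these two ideas sufficient. Section 4 applies the same argument to viscosity iterations.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and a point $p\in D$ equals $P_Dw$ exactly when
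$$\langle w-p,z-p\rangle\le0\quad\text{for all }z\in D.\tag{2.1}$$
If $x=\sum_it_iz_i$ is a finite convex combination and $p\in H$, then
$$\|x-p\|^2+\sum_it_i\|x-z_i\|^2=\sum_it_i\|z_i-p\|^2.\tag{2.2}$$
Indeed, on expanding $\|(z_i-x)+(x-p)\|^2$, the weighted cross terms sum to zero.

For a quasi-nonexpansive $T:C\to H$ we have
$$F(T)=\{z\in C:\|Tx-z\|^2\le\|x-z\|^2\text{ for all }x\in C\},$$
where "$\supset$" follows by taking $x=z$. Each of these inequalities is affine in $z$, so $F(T)$ is closed and convex.

A sequence of mappings $T_n:C\to H$ satisfies the *NST-condition* [16] if, for every bounded sequence $\{z_n\}\subset C$ with $z_n-T_nz_n\to0$, all weak cluster points of $\{z_n\}$ lie in $\bigcap_nF(T_n)$. The definition printed in [5] omits the clause $z_n-T_nz_n\to0$. That omission only makes the hypothesis stronger, so our proof covers both readings.

For $\alpha>0$, a mapping $A:H\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. Such a mapping is monotone and Lipschitz continuous. The conditions on $\varphi$ are the customary ones: for all $x,y,z\in C$,

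- (A1) $\varphi(x,x)=0$;
- (A2) $\varphi(x,y)+\varphi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;
- (A4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $v\in H$ and $r>0$ there is exactly one $u\in C$ with $\varphi(u,y)+\frac1r\langle y-u,u-v\rangle\ge0$ for all $y\in C$ ([17, Corollary 1], [18, Lemma 2.12]). Taking $v=x_n-r_nAx_n$ shows that (1.1) is well defined. We make no other use of this fact.

Part (i) of the next lemma is Minty's classical argument (see [17, 19]). Part (ii) uses the standard three-point estimate for inverse-strongly monotone mappings.

**Lemma 2.1.** *Let $\varphi$ satisfy (A1)–(A4), let $A:H\to H$ be $\alpha$-inverse-strongly monotone, and put $G(x,y)=\varphi(x,y)+\langle Ax,y-x\rangle$ for $x,y\in C$.*

*(i) $EP(\varphi,A)=\{z\in C:G(y,z)\le0\text{ for all }y\in C\}$, and this set is closed and convex.*

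*(ii) If $r_n>0$ and $x_n,u_n$ satisfy the first line of (1.1), then*
$$G(y,u_n)\le\frac1{4\alpha}\|x_n-u_n\|^2+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\quad\text{for all }y\in C.\tag{2.3}$$

*Proof.* (i) Since $A$ is monotone and continuous, $G$ also satisfies (A1)–(A4). The inclusion "$\subset$" follows from (A2). Conversely, suppose $G(\cdot,z)\le0$ on $C$. For $y\in C$, $t\in(0,1)$ and $z_t=ty+(1-t)z$,
$$0=G(z_t,z_t)\le tG(z_t,y)+(1-t)G(z_t,z)\le tG(z_t,y).$$
So $G(z,y)\ge0$ by (A3). The set is closed and convex by (A4).

(ii) By (A2) and the first line of (1.1),
$$G(y,u_n)\le\langle Ax_n-Ay,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle.$$
With $d=Ax_n-Ay$, the first term on the right is
$$\langle d,x_n-u_n\rangle-\langle d,x_n-y\rangle\le\|d\|\,\|x_n-u_n\|-\alpha\|d\|^2\le\frac1{4\alpha}\|x_n-u_n\|^2.\qquad\square$$

## 3 Halpern–Mann Iterations with Perturbations

The following is [5, Theorem 3.1], except that the parameters may also take the values $0$ and $1$.

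**Theorem 3.1.** *Suppose that $\varphi:C\times C\to\mathbb R$ satisfies (A1)–(A4), that $A:H\to H$ is $\alpha$-inverse-strongly monotone, and that the mappings $T_n:C\to H$ are quasi-nonexpansive and satisfy the NST-condition. Suppose also that*
$$\mathfrak F:=\bigcap_{n=1}^\infty F(T_n)\cap EP(\varphi,A)\ne\varnothing.$$
*Take $\{r_n\}\subset[a,b]\subset(0,2\alpha)$, $\{w_n\}\subset H$ and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\lambda_n\}\subset[0,1]$ such that*

- *(i) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\alpha_n+\beta_n+\gamma_n=1$;*
- *(ii) $\liminf_n\beta_n\gamma_n>0$;*
- *(iii) $\limsup_n\lambda_n<1$;*
- *(iv) $w_n\to w\in H$.*

*Then, for every $x_1\in H$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ given by (1.1) converge strongly to $P_{\mathfrak F}w$.*

*Proof.* By Section 2, $\mathfrak F$ is closed and convex. Put
$$p=P_{\mathfrak F}w,\qquad s_n=\|x_n-p\|^2,\qquad c=1-\frac b{2\alpha}>0,\qquad J=\{n:s_{n+1}>(1-\alpha_n)s_n\}.$$

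**Step 1: The basic inequality.** Take $y=p$ in (2.3) and multiply by $2r_n$. We have $G(p,u_n)\ge0$ and $2\langle p-u_n,u_n-x_n\rangle=s_n-\|u_n-p\|^2-\|x_n-u_n\|^2$. This gives the first of the estimates
$$\|u_n-p\|^2\le s_n-c\|x_n-u_n\|^2,\qquad \|y_n-p\|^2\le s_n-c(1-\lambda_n)\|x_n-u_n\|^2.\tag{3.1}$$
The second follows from the first, because $P_C$ is nonexpansive and $\|\cdot\|^2$ is convex. Define the residual
$$R_n=\beta_n\|x_{n+1}-y_n\|^2+\gamma_n\|x_{n+1}-T_ny_n\|^2+c(1-\alpha_n)(1-\lambda_n)\|x_n-u_n\|^2.\tag{3.2}$$
Apply (2.2) to $x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n$, and bound its right side using $\|T_ny_n-p\|\le\|y_n-p\|$ and (3.1). The result is
$$s_{n+1}+\alpha_n\|x_{n+1}-w_n\|^2+R_n\le(1-\alpha_n)s_n+\alpha_n\|p-w_n\|^2.\tag{3.3}$$

**Step 2: If $J$ is infinite, then $s_{n+1}\to0$ along $J$.** For $n\in J$, (3.3) gives $\alpha_n\|x_{n+1}-w_n\|^2+R_n<\alpha_n\|p-w_n\|^2$. Hence $\alpha_n>0$ and
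$$\|x_{n+1}-w_n\|\le\|p-w_n\|,\qquad R_n\le\alpha_n\|p-w_n\|^2.\tag{3.4}$$
So, along $J$, the points $x_{n+1}$ are bounded and $R_n\to0$. The three coefficients in (3.2) have positive lower limits by (i)–(iii). Also $\|y_n-u_n\|\le\|x_n-u_n\|$, since $u_n=P_Cu_n$. Therefore, along $J$, the points $x_n,u_n,y_n,T_ny_n,x_{n+1}$ are bounded and their mutual distances tend to $0$.

Choose an infinite set $K\subset J$ along which $s_{n+1}$ tends to its upper limit over $J$ and $x_{n+1}\rightharpoonup z$ for some $z$. Along $K$ we then have $u_n\rightharpoonup z$ and $y_n\rightharpoonup z$, so $z\in C$. Moreover, $z\in\mathfrak F$:

- For $y\in C$, the right side of (2.3) tends to $0$ along $K$, because $r_n\ge a$. The function $G(y,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $G(y,z)\le0$, and $z\in EP(\varphi,A)$ by Lemma 2.1(i).
- As in [8, Lemma 3.6], put $z_n=y_n$ for $n\in K$ and $z_n=p$ otherwise. This sequence is bounded and $z_n-T_nz_n\to0$, so the NST-condition gives $z\in\bigcap_nF(T_n)$.

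Squaring and expanding the first inequality of (3.4), and then using (2.1), we obtain along $K$
$$s_{n+1}\le2\langle w_n-p,x_{n+1}-p\rangle\to2\langle w-p,z-p\rangle\le0.$$
By the choice of $K$, this proves the claim.

**Step 3: Conclusion.** If $J$ is finite, then for some $N$ and all $n\ge N$,
$$s_{n+1}\le s_N\prod_{k=N}^n(1-\alpha_k),$$
and the product tends to $0$ because $\sum_k\alpha_k=\infty$. If $J$ is infinite, let $m(n)$ be the largest element of $J$ not exceeding $n$, for $n\ge\min J$. Since $s_{k+1}\le s_k$ for $k\notin J$ and $m(n)\to\infty$, Step 2 gives $s_{n+1}\le s_{m(n)+1}\to0$.

Thus $x_n\to p$, and (3.1) yields $u_n\to p$ and $y_n\to p$. $\square$

**Remark 3.2.** The proof is shorter than the earlier arguments for three reasons.

1. If Maingé's set $\{n:s_{n+1}>s_n\}$ is finite, one knows only that $\{s_n\}$ converges. Identifying the limit takes a second limiting argument and Xu's lemma, as in [8, Lemma 4.3]. If $J$ is finite, the limit is $0$ at once. No counterpart of [5, Lemma 2.5] is needed.
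2. Identity (2.2) measures all distances from the new point $x_{n+1}$. As a result, (3.3) supplies the boundedness, the vanishing residuals and the final inner product estimate together. These are obtained separately in Steps 1, 2 and 3 of the proof in [5].
3. Inequality (2.3) gives both the descent estimate (3.1) and the inclusion $z\in EP(\varphi,A)$. We need neither firm nonexpansiveness of the resolvent nor the intermediate limit $Ax_{n_k}\to Ap$.

## 4 Modified Viscosity Methods

In Moudafi's viscosity method [20] the anchor depends on the current iterate. Theorems 4.1–4.3 of [5] treat such anchors by Suzuki's comparison of two orbits [21], which uses nonexpansiveness of the $T_n$. Aoyama and Kohsaka [22] have proved viscosity theorems for sequences of quasi-nonexpansive mappings. For the scheme (1.1), the quasi-nonexpansive case follows from a substitution in (3.3).

**Theorem 4.1.** *Keep the hypotheses of Theorem 3.1 other than (iv). Let $f_n:H\to H$ be $\kappa_n$-Lipschitz with $\limsup_n\kappa_n<1$, and let $f:H\to H$ be a contraction with $f_n(x)\to f(x)$ for every $x\in\mathfrak F$. In (1.1), take $w_n=f_n(x_n)$, or take $w_n=f_n(T_nx_n)$ provided that every $x_n$ lies in $C$. Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to the unique point $p$ with $p=P_{\mathfrak F}f(p)$.*

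*Proof.* The contraction $P_{\mathfrak F}f$ has a unique fixed point $p$. Define $s_n$ and $R_n$ as before. Step 1 used only that $p\in\mathfrak F$, so (3.1) and (3.3) hold. In expanded form, (3.3) reads
$$(1+\alpha_n)s_{n+1}+R_n\le(1-\alpha_n)s_n+2\alpha_n\langle w_n-p,x_{n+1}-p\rangle.\tag{4.1}$$
After discarding finitely many indices, we may assume $\kappa_n\le\kappa<1$. Either choice of $w_n$ satisfies $\|w_n-f_n(p)\|\le\kappa\|x_n-p\|$, so
$$2\langle w_n-f_n(p),x_{n+1}-p\rangle\le\kappa(s_n+s_{n+1}).$$
Consequently (4.1), and hence (3.3), holds with the same $R_n$ when $\alpha_n$ and $w_n$ are replaced by
$$\alpha_n'=(1-\kappa)\alpha_n,\qquad w_n'=p+\frac{f_n(p)-p}{1-\kappa}.$$
Here $\alpha_n'\to0$, $\sum_n\alpha_n'=\infty$ and $w_n'\to w':=p+(f(p)-p)/(1-\kappa)$. By (2.1), $P_{\mathfrak F}w'=p$. Steps 2 and 3 use the last line of (1.1) only through (3.3). They therefore apply with $\alpha_n'$, $w_n'$ and $J=\{n:s_{n+1}>(1-\alpha_n')s_n\}$, and give the conclusion. $\square$

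## References

[1] S. Takahashi, W. Takahashi, Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space, Nonlinear Anal. 69 (2008) 1025–1033.

[2] W.R. Mann, Mean value methods in iteration, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[3] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[4] C.S. Chuang, L.J. Lin, W. Takahashi, Halpern's type iterations with perturbations in Hilbert spaces: equilibrium solutions and fixed points, J. Global Optim. 56 (2013) 1591–1601.

[5] M. Wattanataweekul, On strong convergence of a Halpern-Mann's type iteration with perturbations for common fixed point and generalized equilibrium problems, Thai J. Math. 14 (2) (2016) 453–476.

[6] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. (2) 66 (2002) 240–256.

[7] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

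[8] K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628.

[9] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[10] V. Colao, K.R. Foglia, On the convergence of HalpernSGD, arXiv:2601.18906.

[11] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[12] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013, Article ID 942315.

[13] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[14] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001) 248–264.

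[15] C. Martinez-Yanes, H.K. Xu, Strong convergence of the CQ method for fixed point iteration processes, Nonlinear Anal. 64 (2006) 2400–2411.

[16] K. Nakajo, K. Shimoji, W. Takahashi, Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces, J. Nonlinear Convex Anal. 8 (2007) 11–34.

[17] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[18] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[19] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[20] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[21] T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.

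[22] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014, 2014:17.
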